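# Electrical Impedance Tomography without Interior Ellipticity: The $H^2$ Threshold and Sharp Moduli of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal control formulation of Electrical Impedance Tomography (EIT) due to Abdulla, Bukshtynov and Seif, the conductivity tensor lies in a ball of $L_\infty\cap H^\epsilon$ and has ellipticity constant $\mu>0$. We study the limit $\mu\to0$ for symmetric tensors that remain uniformly elliptic near the boundary, in dimension $n\ge2$. If $\epsilon\ge2$, tensors at $L_1$ distance $\delta$ give electrode data that differ by $O(\log^{-2}(1/\delta))$, uniformly in $\mu$, and an optimal control exists for $\mu=0$. In sufficiently large balls this estimate is sharp in two ways. For $\epsilon<2$ there is no modulus of continuity independent of $\mu$. For $n\ge3$ the rate is attained by tensors bounded in every $C^k$. For scalar conductivities in such balls with $\epsilon>2$, the sharp modulus in the $L_\infty$ distance is instead $\delta^{\min(1-2/\epsilon,\,1/2)}$.

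**Keywords:** complete electrode model, optimal control in coefficients, degenerate elliptic equations, Besov spaces, commutator estimates.

## 1. Introduction and Problem Description

This paper examines the ellipticity constraint in the optimal control approach to EIT. Let $Q\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Disjoint electrodes $E_1,\dots,E_m\subset\partial Q$, $m\ge2$, have positive surface measure and contact impedances $Z_l>0$. For a conductivity tensor $A$ and voltages $U\in\mathbb R^m$, the potential of the complete electrode model [16] solves

$$
\operatorname{div}(A\nabla u)=0\ \text{ in }Q,\qquad
u+Z_l\frac{\partial u}{\partial\mathcal N}=U_l\ \text{ on }E_l,\qquad
\frac{\partial u}{\partial\mathcal N}=0\ \text{ on }\partial Q\setminus\bigcup_lE_l, \tag{1.1}
$$

where $\partial/\partial\mathcal N$ is the conormal derivative. The electrode currents are

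$$
(\Lambda_AU)_l=\int_{E_l}\frac{U_l-u}{Z_l}\,ds .
$$

Abdulla, Bukshtynov and Seif [1] fit measured currents by a tensor $A\ge\mu>0$ in a ball of $L_\infty\cap H^\epsilon$. For every $\epsilon>0$ they prove existence of an optimal control and Fréchet differentiability of the cost. They use tensors in order to describe highly anisotropic tissue. For bounded tensors, however, high anisotropy forces $\mu$ to be small, and their estimates deteriorate as $\mu\to0$. This suggests the following question.

**Degenerate EIT Problem:** *For which $\epsilon$ does the Besov bound make $A\mapsto\Lambda_A$ continuous uniformly in $\mu$, and with what modulus?*

For one fixed $A\ge0$, the limit of the operators with coefficients $A+\mu$ is the viscosity operator of ter Elst, Robinson, Sikora and Zhu [6]. Lehrbäck and Robinson [13] consider coefficients comparable to $\operatorname{dist}(x,\Gamma)^a$ near a boundary $\Gamma$ of dimension $d$. Under geometric hypotheses, they show that Markov uniqueness holds exactly when $a\ge2-(n-d)$. Degenerate controls are studied in [11], and qualitative $\Gamma$-convergence for varying families of vector fields in [14].

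Rates are known for special tensors. Drivas, Ginsberg and Grayer [5] prove power rates for conduction along fields tangent to a family of invariant tori, under an ergodicity condition. For chaotic fields, the physical argument of Rechester and Rosenbluth [15] predicts logarithmic effects. We know of no earlier modulus of continuity valid on a whole Besov ball of degenerate tensors.

We allow arbitrary degeneracy in an interior region, and keep uniform ellipticity near $\partial Q$. Tensors are symmetric. The table gives the largest change of $\Lambda_A$ caused by a small change $\delta$ of $A$ in $L_\infty$, within a sufficiently large ball.

| | $0<\epsilon<2$ | $\epsilon=2$ | $\epsilon>2$ |
|---|---|---|---|
| tensors, $n\ge3$ | $\asymp1$ | $\asymp\log^{-2}(1/\delta)$ | $\asymp\log^{-2}(1/\delta)$ |
| scalars, $n\ge2$ | $\asymp1$ | $O(\log^{-2}(1/\delta))$ | $\asymp\delta^{\min(1-2/\epsilon,\,1/2)}$ |

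Thus two derivatives can replace interior ellipticity. Further derivatives give Hölder continuity for scalars, but give no better rate for tensors when $n\ge3$.

Sections 2 and 3 fix the notation and the control problem, and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists the conclusions and the cases left open.

## 2. Notations

- $H^\epsilon=B^\epsilon_2$ is the Sobolev–Slobodeckij space. For an interval $K$, $[f]_{\epsilon,K}$ is its top order seminorm on $K$.
- A *tensor* is a bounded measurable field of real symmetric matrices, measured pointwise in the operator norm. We write $A[\xi]=A\xi\cdot\xi$.
- Scalars are identified with multiples of the identity matrix.
- $v_D$ is the mean of $v$ over $D$, and $M$ is the Hardy–Littlewood maximal operator.
- Positive constants $c,C$ may depend on the geometry, on $Z$, and on the parameters $\epsilon,R$ below. They never depend on $\mu$ or $\delta$. We write $f\asymp g$ for $cg\le f\le Cg$.

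## 3. Optimal Control Problem

For a tensor $A\ge0$ and $U\in\mathbb R^m$, define

$$
F_A(v)=\int_QA[\nabla v]\,dx+\sum_l\frac1{Z_l}\int_{E_l}(v-U_l)^2ds,\qquad P(A)=\inf_{v\in H^1(Q)}F_A(v).
$$

Then $0\le P(A)\le F_A(0)\le C|U|^2$. If $A\ge\mu>0$, the minimizer is the weak solution $u$ of (1.1), the matrix $\Lambda_A$ is symmetric, and $P(A)=\Lambda_AU\cdot U$. Truncation shows that $|u|\le|U|$.

Interchanging two infima gives $P(A+s)\downarrow P(A)$ as $s\downarrow0$. Hence

$$
\Lambda_A:=\lim_{s\downarrow0}\Lambda_{A+s}
$$

exists for every $A\ge0$, and $\|\Lambda_A-\Lambda_{A'}\|=\sup_{|U|=1}|P(A)-P(A')|$.

Fix a nonempty open set $Q_0$ with $\overline{Q_0}\subset Q$, and put

$$
\mathcal A=\big\{A:\ \|A\|_{L_\infty}+\|A\|_{H^\epsilon}\le R,\quad A\ge0\text{ in }Q,\quad A\ge1\text{ in }Q\setminus Q_0\big\}.
$$

The lower bound $1$ is a normalization, since $A$ and the $1/Z_l$ can be scaled together. For $0\le\mu\le1$ let

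$$
V_R^\mu=\Big\{(A,U):\ A\in\mathcal A,\ \ A\ge\mu,\ \ \sum_lU_l=0,\ \ \|A\|_{L_\infty}+\|A\|_{H^\epsilon}+|U|\le R\Big\}.
$$

Given measurements $I,U^*\in\mathbb R^m$ and $\beta\ge0$, the cost functional of [1] is

$$
\mathcal J(A,U)=|\Lambda_AU-I|^2+\beta|U-U^*|^2 .
$$

Its infimum over $V_R^\mu$ is denoted by $\mathcal J_*(\mu)$.

## 4. Main Results

**Theorem 4.1 (Continuity without Interior Ellipticity).** *Let $\epsilon\ge2$. If $A,A'\in\mathcal A$ and $\|A-A'\|_{L_1(Q)}\le\delta\le1/2$, then*

$$
\|\Lambda_A-\Lambda_{A'}\|\le\frac{C}{\log^2(1/\delta)} .
$$

**Corollary 4.1 (Existence for $\mu=0$).** *Let $\epsilon\ge2$, and let $R$ be so large that $1\in\mathcal A$. Then $\mathcal J$ attains its minimum on $V_R^0$. Moreover, with $C$ depending also on $I,U^*,\beta$,*

$$
0\le\mathcal J_*(\mu)-\mathcal J_*(0)\le C\log^{-2}(1/\mu),\qquad0<\mu\le1/2 .
$$

For $\epsilon>2$ put $\gamma=\min(1-2/\epsilon,\,1/2)$.

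**Theorem 4.2 (Scalar Conductivities).** *Let $\epsilon>2$. For scalar $\sigma,\sigma'\in\mathcal A$,*

$$
\|\Lambda_\sigma-\Lambda_{\sigma'}\|\le C\|\sigma-\sigma'\|_{L_\infty}^{\gamma}.
$$

*If $\sigma\ge\mu$ with $0<\mu\le1$, the solution of (1.1) satisfies $\|\nabla u\|_{L_2}^2\le C\mu^{\gamma-1}|U|^2$.*

**Theorem 4.3 (Lower Bounds).** *Fix $\epsilon>0$ and a unit vector $U$ with $\sum_lU_l=0$. In each case below there are $R_0,\delta_0,c>0$ with the following property. For $R\ge R_0$ and $0<\delta\le\delta_0$ there is a smooth tensor $A_\delta$, equal to $1$ outside $Q_0$, such that $A_\delta,\,A_\delta+\delta\in\mathcal A$ and*

$$
P(A_\delta+\delta)-P(A_\delta)\ge c\,g(\delta).
$$

*(a) $n\ge3$ and $g(\delta)=\log^{-2}(1/\delta)$. The family $A_\delta$ is bounded in every $C^k$.*

*(b) $n\ge2$, $\epsilon<2$ and $g(\delta)=1$. The $A_\delta$ are scalar.*

*(c) $n\ge2$, $\epsilon>2$ and $g(\delta)=\delta^\gamma$. The $A_\delta$ are scalar.*

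**Corollary 4.2.** *Let $R\ge R_0$.*

*(i) If $\epsilon<2$, the map $A\mapsto\Lambda_A$ on the uniformly elliptic members of $\mathcal A$ has no $L_2$-continuous extension to $\mathcal A$.*

*(ii) If $n\ge3$, then for no $\epsilon>0$ and no $\alpha<1$ does $\|\nabla u\|_{L_2}^2\le C\mu^{-\alpha}|U|^2$ hold for all $\mu\in(0,1]$ and all $A\in\mathcal A$ with $A\ge\mu$.*

**Remark 4.1.** These bounds carry over to the cost functional. The functionals with currents $I-U$ and $I$ differ by $2P(A)$ plus a term independent of $A$. So at least one of them changes by $c\,g(\delta)$ between $A_\delta$ and $A_\delta+\delta$.

The Fréchet gradient in $A$ found in [1, Theorem 4.2] is $-\nabla\psi\otimes\nabla u$, where $\psi$ solves (1.1) with voltages $2(I-\Lambda_AU)$. For scalars with $\epsilon>2$ and bounded data, its $L_1$ norm is therefore $O(\mu^{\gamma-1})$. For $I=\Lambda_AU-U/2$ this norm equals $\|\nabla u\|_{L_2}^2$, to which Corollary 4.2(ii) applies.

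**Remark 4.2.** Theorem 4.1 needs ellipticity near the boundary. Take $Q=(0,1)^n$, electrodes $\{x_1=0\}$ and $\{x_1=1\}$, and $\sigma=x_1$. Then $P(\sigma)=0$, while

$$
P(\sigma+\delta)=\frac{(U_1-U_2)^2}{Z_1+Z_2+\log(1+1/\delta)} .
$$

## 5. Proofs of the Main Results: Upper Bounds

Let $\varrho$ be a smooth radial probability density supported in the unit ball, and let $\varrho_j(x)=2^{jn}\varrho(2^jx)$. Define

$$
Tf=f-\frac1N\sum_{j=N+1}^{2N}\varrho_j*f .
$$

The symbol $t$ of $T$ is real and radial. Summation over the dyadic scales gives

$$
|\partial^\alpha t(\xi)|\le C_\alpha N^{-1}|\xi|^{-|\alpha|},\qquad|\alpha|\ge1. \tag{5.1}
$$

The next lemma is a version, in frequency space, of the IMS localization formula [4]. Commutator estimates on a logarithmic frequency scale were used for transport equations by Léger [12]; see [3] for logarithmic vanishing viscosity rates. Here the symmetry of $A$ produces a double commutator, and hence the factor $N^{-2}$.

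**Lemma 5.1.** *Let $A=(a_{pq})\in H^2(\mathbb R^n)$ be a compactly supported tensor, and let $B[f,g]=\int A\nabla f\cdot\nabla g$. For real $f\in H^1\cap L_4$,*

$$
\big|B[Tf,Tf]-B[f,T^2f]\big|\le CN^{-2}\|D^2A\|_{L_2}\|f\|_{L_4}^2 .
$$

**Proof:** *Step 1. The double commutator.* By density, assume $\hat f\in C_c^\infty(\mathbb R^n\setminus0)$. Let $f=\sum f_j$ be a Littlewood–Paley decomposition, with $\hat f_j$ supported in $2^{j-1}\le|\xi|\le2^{j+1}$. Put

$$
\mathcal D[f,g]=B[T^2f,g]-2B[Tf,Tg]+B[f,T^2g].
$$

Since $B$ is symmetric, the quantity to be estimated is $\frac12|\mathcal D[f,f]|$. Up to a normalizing constant,

$$
\mathcal D[f_j,f_k]=\sum_{p,q}\int a_{pq}(x)\iint\xi_p\zeta_q\,(t(\xi)-t(\zeta))^2\hat f_j(\xi)\hat f_k(-\zeta)e^{ix\cdot(\xi-\zeta)}\,d\xi\,d\zeta\,dx. \tag{5.2}
$$

*Step 2. Factorization of the symbol.* On the set $2^{j-2}\le|\xi|\le2^{j+2}$, $2^{k-2}\le|\zeta|\le2^{k+2}$ we claim that $t(\xi)-t(\zeta)=(\xi-\zeta)\cdot\tau(\xi,\zeta)$, where

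$$
|\partial_\xi^\alpha\partial_\zeta^{\alpha'}\tau|\le C_{\alpha\alpha'}\frac{1+|j-k|}{N}\,2^{-\max(j,k)}\,2^{-j|\alpha|-k|\alpha'|}. \tag{5.3}
$$

If $|j-k|\ge5$, take $\tau=(t(\xi)-t(\zeta))(\xi-\zeta)/|\xi-\zeta|^2$. Here $|\xi-\zeta|\asymp2^{\max(j,k)}$ and $|t(\xi)-t(\zeta)|\le C|j-k|/N$, so (5.3) follows from (5.1).

If $|j-k|\le4$, choose $\theta\in C_c^\infty(\mathbb R^n\setminus0)$ equal to $1$ for $2^{-6}\le|\xi|\le2^6$, and set

$$
t_j(\xi)=\theta(2^{-j}\xi)\big(t(\xi)-t(2^je_1)\big),\qquad\tau=\int_0^1\nabla t_j(\zeta+r(\xi-\zeta))\,dr .
$$

By (5.1), $|\partial^\alpha t_j|\le C_\alpha N^{-1}2^{-j|\alpha|}$ on all of $\mathbb R^n$, and (5.3) follows again.

*Step 3. Summation.* Integration by parts in (5.2) turns the two factors $\xi-\zeta$ into derivatives of $a_{pq}$. The remaining symbols are $\xi_p\zeta_q\tau_r\tau_s$, which we cut off smoothly to the set in Step 2. Put $\kappa_i=(1+|i|)^22^{-|i|}$. By (5.3), the kernels of these symbols are bounded by

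$$
CN^{-2}\kappa_{j-k}\,\frac{2^{jn}}{(1+2^j|y|)^{n+1}}\,\frac{2^{kn}}{(1+2^k|z|)^{n+1}} .
$$

Therefore $|\mathcal D[f_j,f_k]|\le CN^{-2}\kappa_{j-k}\int|D^2A|\,Mf_j\,Mf_k$. Since $\sum\kappa_i<\infty$,

$$
|\mathcal D[f,f]|\le CN^{-2}\|D^2A\|_{L_2}\Big\|\Big(\sum_j(Mf_j)^2\Big)^{1/2}\Big\|_{L_4}^2 .
$$

The operator $M$ is bounded on $L_4(\ell_2)$ [7], and $\|(\sum f_j^2)^{1/2}\|_{L_4}\le C\|f\|_{L_4}$ [17]. The lemma follows. ■

Fix $\eta,\tilde\eta\in C_c^\infty(Q;[0,1])$ with $\eta=1$ near $\overline{Q_0}$ and $\tilde\eta=1$ near $\operatorname{supp}\eta$.

**Proof of Theorem 4.1.** Let $|U|=1$ and $0<s\le1$, and let $u$ be the minimizer for $A_s=A+s$. Uniformly in $s$, we have $|u|\le1$ and $\|\nabla u\|_{L_2(Q\setminus Q_0)}\le C$. Put $f=\eta u$ and $v=u-Tf$, with $N$ large.

*Step 1. The energy of $v$.* Let $B$ be the form of Lemma 5.1 for the tensor $\tilde\eta A_s$. The functions $Tf$ and $T^2f$ are supported where $\tilde\eta=1$. Minimality of $u$ gives

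$$
F_{A_s}(v)=P(A_s)+B[Tf,Tf].
$$

Testing the equation for $u$ with $\eta T^2f$ and integrating by parts, we find

$$
B[f,T^2f]=-\int\big(2A_s\nabla u\cdot\nabla\eta+u\operatorname{div}(A_s\nabla\eta)\big)\,T^2f\,dx .
$$

The bracket is bounded in $L_2$ and supported in $\operatorname{supp}\nabla\eta$. In a fixed neighborhood of that set $f$ is bounded in $H^1$, so $\|T^2f\|_{L_2(\operatorname{supp}\nabla\eta)}\le C2^{-N}$. Lemma 5.1 now yields

$$
F_{A_s}(v)\le P(A_s)+CN^{-2}. \tag{5.4}
$$

*Step 2. The gradient of $v$.* We use Gröger's theorem [9]. On a bounded Lipschitz domain, a uniformly elliptic Neumann operator $-\operatorname{div}A\nabla+1$ is an isomorphism $W^1_p(Q)\to W^1_{p'}(Q)'$ for $p>2$ close to $2$. The range of $p$ and the norm of the inverse depend only on $Q$ and the ellipticity bounds.

The function $z=(1-\eta)u$ satisfies, for $\phi\in H^1(Q)$,

$$
\int_QA_s\nabla z\cdot\nabla\phi=\sum_l\int_{E_l}\frac{U_l-u}{Z_l}\phi\,ds+\int_Q\big(\phi A_s\nabla u\cdot\nabla\eta-uA_s\nabla\eta\cdot\nabla\phi\big).
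$$

Since $z=0$ on $Q_0$, we may replace $A_s$ there by $1$. The right side and $\int z\phi$ are bounded by $C\|\phi\|_{W^1_{p'}}$ for $p$ close to $2$. Hence $\|\nabla z\|_{L_p}\le C$ for a fixed $p>2$. As $v=z+(f-Tf)$ and $|f|\le1$, we obtain $\|\nabla v\|_{L_p}\le C2^{2N}$.

*Step 3. Comparison.* Let $q=p/(p-2)$. Then $\|A-A'\|_{L_q}\le C\delta^{1/q}$, and (5.4) gives

$$
P(A')\le F_{A'}(v)\le P(A+s)+CN^{-2}+C\delta^{1/q}2^{4N}.
$$

Let $s\to0$, take $N=\lfloor(8q)^{-1}\log_2(1/\delta)\rfloor$, and then exchange $A$ and $A'$. This proves the theorem for small $\delta$. For the remaining $\delta$ it follows from $P\le C$. ■

**Proof of Corollary 4.1.** By the Rellich theorem and lower semicontinuity of the norms, $V_R^0$ is compact in $L_2\times\mathbb R^m$. By Theorem 4.1, $\mathcal J$ is continuous on it, so it has a minimizer $(A,U)$. The control $(1-\mu)(A,U)+\mu(1,0)$ lies in $V_R^\mu$ and is within $C\mu$ of $(A,U)$. A second application of Theorem 4.1 gives the rate. ■

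The scalar estimate rests on a Glaeser-type inequality. Summing it over intervals between level points is in the spirit of Ghisi and Gobbino [8].

**Lemma 5.2.** *Let $2<\epsilon\le4$, and let $\sigma\in\mathcal A$ be scalar. For $0<t\le1/4$,*

$$
\int_{\{t<\sigma<2t\}}|\nabla\sigma|^2dx\le Ct^{1+\gamma}.
$$

**Proof:** Replace $\sigma$ by $1+\eta(\sigma-1)$, which is defined on $\mathbb R^n$ and gives the same integral. On almost every line parallel to a coordinate axis, its restriction $f\ge0$ satisfies $f-1\in H^\epsilon(\mathbb R)\subset C^1$. By the area formula,

$$
\int_{\{t<f<2t\}}f'^2=\int_t^{2t}\sum_{f(x)=r}|f'(x)|\,dr .
$$

We show that, for any solutions $x_1<\dots<x_k$ of $f=r$,

$$
\sum_i|f'(x_i)|\le Cr^\gamma\|f-1\|_{H^\epsilon(\mathbb R)}^{2/\epsilon}. \tag{5.5}
$$

The lemma then follows by integrating over the lines, because the integral of $\|f-1\|^2_{H^\epsilon(\mathbb R)}$ is at most $C\|\sigma-1\|^2_{H^\epsilon(\mathbb R^n)}$.

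Put $\alpha=\epsilon/2-1$, so that $\gamma=\alpha/(1+\alpha)$. For $2\le i\le k-2$, let $K_i=[x_{i-1},x_{i+2}]$, and let $H_i$ be the $\alpha$-Hölder seminorm of $f'$ on $K_i$. Suppose $d=|f'(x_i)|>0$, and move from $x_i$ in the direction in which $f$ decreases. By Rolle's theorem, $f'$ vanishes before we leave $K_i$. Hence $|f'|\ge d/2$ over a length at least $(d/2H_i)^{1/\alpha}$. Since $f\ge0$,

$$
|f'(x_i)|\le2r^\gamma H_i^{2/\epsilon}. \tag{5.6}
$$

To estimate $H_i$, rescale $K_i$ to $[0,1]$. By the Bramble–Hilbert lemma, $f-r=\pi+e$, where $\pi$ is a polynomial of degree at most $d_0=\lceil\epsilon\rceil-1\le3$ and $\|e\|_{H^\epsilon}\le C[f]_{\epsilon,[0,1]}$. The polynomial $\pi$ interpolates $-e$ at $d_0+1$ nodes which include $0$ and $1$. Its Newton coefficients are therefore bounded by $C\|e\|_{C^{d_0-1}}$. Since $H^\epsilon\subset C^{d_0-1}\cap C^{1,\alpha}$, scaling back gives

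$$
H_i\le C|K_i|^{(\epsilon-1)/2}[f]_{\epsilon,K_i}.
$$

The $K_i$ have bounded overlap and lie in a fixed interval. By Hölder's inequality,

$$
\sum_iH_i^{2/\epsilon}\le C\Big(\sum_i|K_i|\Big)^{1-1/\epsilon}\Big(\sum_i[f]_{\epsilon,K_i}^2\Big)^{1/\epsilon}\le C\|f-1\|_{H^\epsilon}^{2/\epsilon}.
$$

For the at most three remaining indices, (5.6) holds with the Hölder seminorm on $\mathbb R$. This proves (5.5). ■

**Proof of Theorem 4.2.** We may assume $\epsilon\le4$ and $|U|=1$. Let $\sigma\ge\mu$ and $t\le1/4$. The function $\chi=\min(1,(2-\sigma/t)_+)$ vanishes outside $Q_0$. Testing the equation with $\chi^2u$, and using $|u|\le1$ and Lemma 5.2, we get

$$
\int_{\{\sigma<t\}}\sigma|\nabla u|^2\le4\int\sigma|\nabla\chi|^2\le Ct^\gamma .
$$

Thus $\int_{\{t/2\le\sigma<t\}}|\nabla u|^2\le Ct^{\gamma-1}$. Sum over dyadic $t\ge\mu$, and use $P\le C$ on $\{\sigma\ge1/4\}$. This gives $\|\nabla u\|_{L_2}^2\le C\mu^{\gamma-1}$.

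For any tensor $A\ge0$, let $u_s$ be the minimizer for $A+s$. Then $P(A+2s)\le P(A+s)+s\|\nabla u_s\|_{L_2}^2$, so

$$
P(A+\delta)-P(A)\le\sum_{j\ge1}2^{-j}\delta\,\|\nabla u_{2^{-j}\delta}\|_{L_2}^2. \tag{5.7}
$$

Apply the gradient bound to $\sigma+s$, with a larger $R$. For $\delta=\|\sigma-\sigma'\|_{L_\infty}\le1$ we obtain $P(\sigma')\le P(\sigma+\delta)\le P(\sigma)+C\delta^\gamma$. The roles of $\sigma$ and $\sigma'$ can be exchanged, and the case $\delta>1$ is trivial. ■

## 6. Model Examples: Lower Bounds

### 6.1. Switches

We build local structures that insulate, but begin to conduct when $\delta$ is added. Write $x=(x_1,x')$, and let

$$
\Omega=\{|x_1|<3,\ |x'|<1\},\qquad D_\pm=\pm2e_1+\big(-\tfrac1{4n},\tfrac1{4n}\big)^n .
$$

A Lipschitz curve $x(t)$, $0\le t\le1$, is *$S$-admissible* if $\dot x=S^{1/2}(x)k$ for some $k\in L_\infty$. A nonconstant admissible curve lies in $\operatorname{supp}S$.

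**Definition 6.1.** Let $0<\delta,g\le1$. A *$(\delta,g)$-switch* is a smooth tensor $0\le S\le1$, compactly supported in $\Omega$, with two properties.

- **(S1)** No $S$-admissible curve joins $\{x_1\le-1\}$ to $\{x_1\ge1\}$.
- **(S2)** For all $v\in H^1(\Omega)$,
$$
g\,|v_{D_+}-v_{D_-}|^2\le\mathcal E(v):=\int_\Omega(S+\delta)[\nabla v]\,dx .
$$

Property (S1) implies that there are Lipschitz functions $\phi$ with

$$
\phi=0\text{ on }\{x_1\le-1\},\qquad\phi=1\text{ on }\{x_1\ge1\},\qquad\textstyle\int S[\nabla\phi]\text{ arbitrarily small}. \tag{6.1}
$$

Indeed, let $d_s$ be the distance from $\{x_1\le-1\}$ in the Riemannian metric $(S+s)^{-1}$, and let $L_s=\inf_{x_1\ge1}d_s$. If $L_s$ stayed bounded as $s\to0$, almost minimizing curves would meet $\operatorname{supp}S$ and have bounded controls $k$. A subsequence would converge to an admissible curve that violates (S1). So $L_s\to\infty$, and $\phi=\min(d_s/L_s,1)$ satisfies $S[\nabla\phi]\le L_s^{-2}$.

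**Lemma 6.1.** *Fix $U$ as in Theorem 4.3. There are $\delta_0,c>0$ such that every $(\delta,g)$-switch $S$ with $\delta\le\delta_0$ yields a smooth tensor $A\ge0$ with*

$$
P(A+\delta)-P(A)\ge cg .
$$

*The tensor $A$ equals $1$ outside $Q_0$, and is scalar if $S$ is. In each of the norms of $C^k$ and $H^\epsilon$, $\|A\|\le C(1+\|S\|)$, with $C$ depending on the norm.*

**Proof:** *Step 1. Construction.* The minimizer $h$ for conductivity $1$ is harmonic. It is nonconstant, because the $U_l$ are not all equal. Choose $x_0\in Q_0$ with $\nabla h(x_0)\ne0$. Take coordinates $y$ centered at $x_0$ with $y_1=h-h(x_0)$ and with $y'$ constant along the gradient lines of $h$. Then

$$
|\nabla v|^2dx=\big(j\,v_{y_1}^2+G[\nabla_{y'}v]\big)dy
$$

with smooth positive $j$ and $G$. Since $y_1$ is harmonic, $j$ is independent of $y_1$. After a change of $y'$ we may assume $j=1$. Fix $L>0$ such that the chart covers $\{|y|\le4L\}$ inside $Q_0$.

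Let $\rho\ll L$. Constants in Steps 2 and 3 are independent of $\rho$. Put

$$
W(y')=\exp\Big(-\frac1{1-|y'/\rho|^2}\Big)\ \text{ for }|y'|<\rho,\qquad W=0\ \text{ otherwise},
$$

and $\mathcal T=\{|y_1|<L+\rho,\ |y'|<3\rho\}$. Choose smooth functions with values in $[0,1]$ as follows.

- The function $\sigma_0$ equals $1$ outside $\mathcal T$, and vanishes on $\{|y_1|\le L,\ |y'|\le2\rho\}$.
- The function $a(y_1)$ vanishes for $|y_1|\le\rho$, equals $g$ for $3\rho/2\le|y_1|\le L/2$, is at least $g$ beyond, and equals $1$ for $|y_1|\ge L$. We take $a=a_0+ga_1$ with $a_0,a_1$ independent of $g$.

Define

$$
A=\sigma_0+(1-\sigma_0)aW+S_\rho .
$$

Here $S_\rho=S(y/\rho)$ if $S$ is scalar, and $S_\rho=\frac{\partial x}{\partial y}S(y/\rho)\big(\frac{\partial x}{\partial y}\big)^T$ otherwise. In both cases $S_\rho[\nabla_xv]\,dx\asymp S(y/\rho)[\nabla_yv]\,dy$.

Let $\delta\le\rho^{n-1}$, and let $u$ be the minimizer for $A+\delta$. A bar will denote the mean over $y'$ with weight $W$.

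*Step 2. The potential drop.* Let $F^X$ be the functional whose conductivity is the indicator of $X=Q\setminus\mathcal T$. Then

$$
F^X(u)+\int_{\mathcal T}A[\nabla u]\le P(A+\delta)\le F_{A+\delta}(h)\le F^X(h)+C\rho^{n-1}.
$$

Put $z=u-h$. The equation for $h$ gives

$$
F^X(u)\ge F^X(h)-2\int_{\mathcal T}z_{y_1}\,dy+\int_X|\nabla z|^2 .
$$

The middle term is $O(\rho^{n-1})$, since $|z|\le2$. Hence

$$
\int_X|\nabla z|^2+\int_{\mathcal T}A[\nabla u]\le C\rho^{n-1}. \tag{6.2}
$$

Join the two ends of $\mathcal T$ by a chain of $O(\log(1/\rho))$ balls in $X$. Their radii grow geometrically from $\rho$ to order $L$ and then decrease again, and consecutive balls overlap in a fixed proportion. By (6.2) and the Poincaré inequality, the means of $z$ on consecutive balls differ by at most $C\rho^{1-n/2}\rho^{(n-1)/2}=C\rho^{1/2}$. The scaled trace inequality gives the same bound between the end balls and $\bar z(\pm(L+\rho))$.

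For $|y_1|\ge L$ we have $A\ge W$, so (6.2) also gives $|\bar u(\pm(L+\rho))-\bar u(\pm L)|\le C\rho^{1/2}$. Since $h=y_1+\text{const}$, for small $\rho$ we conclude that

$$
\bar u(L)-\bar u(-L)\ge L. \tag{6.3}
$$

*Step 3. A competitor for $A$.* Put $u^\perp=u-\bar u$. Fix a smooth $\theta(y_1)\in[0,\pi/2]$ that vanishes for $|y_1|\le L/4$ and equals $\pi/2$ for $|y_1|\ge L/2$. By (6.1), there is a Lipschitz function $\phi$ equal to $\bar u(\pm L)$ for $\pm y_1\ge\rho$ whose $S_\rho$-energy is arbitrarily small.

In $\{|y_1|<L,\ |y'|<\rho\}$ replace $u$ by $\phi+u^\perp\sin\theta$. This expression agrees with $u$ at $y_1=\pm L$. Join it to $u$ by a cutoff in $\rho<|y'|<2\rho$, where $A=0$. The result lies in $H^1(Q)$.

We use two inequalities:

$$
\big(\partial_{y_1}(u^\perp\sin\theta)\big)^2\le(u^\perp_{y_1})^2+\theta'^2(u^\perp)^2,\qquad
\int W\,G[\nabla_{y'}u^\perp]\,dy'\ge\frac{2c_1}{\rho^2}\int W(u^\perp)^2dy' .
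$$

The first is the Cauchy–Schwarz inequality. The second is the Poincaré inequality of Brascamp and Lieb [2], which applies because $-D^2\log W\ge2\rho^{-2}$.

The functions $\bar u$ and $u^\perp$ are orthogonal in the $aW$-energy. Also $a\nabla\phi=0$, and $\theta=0$ on $\operatorname{supp}S_\rho$. Comparing energies, and letting the energy of $\phi$ tend to zero, we get

$$
P(A+\delta)-P(A)\ge\int aW\bar u'^2dy+\int aW\Big(\frac{2c_1\cos^2\theta}{\rho^2}-\theta'^2\Big)(u^\perp)^2dy+\int_Q(S_\rho+\delta)[\nabla u]\,dx, \tag{6.4}
$$

where the first two integrals are over $|y_1|<L$.

We have $a=g$ on $\operatorname{supp}\theta'$, and $|u^\perp|\le2$. By dominated convergence, $\int(\theta'^2-c_1\rho^{-2}\cos^2\theta)_+dy_1\to0$ as $\rho\to0$. So half of the cosine term absorbs $-\theta'^2$, with an error $o(1)g\rho^{n-1}$. The other half controls the means of $u^\perp$ on $\rho D_\pm$. Applying (S2) to the last integral, we bound (6.4) from below by

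$$
cg\rho^{n-1}\Big[\Big(\int_{3\rho/2<|y_1|<L}|\bar u'|\Big)^2+\sum_\pm|u^\perp_{\rho D_\pm}|^2+|u_{\rho D_+}-u_{\rho D_-}|^2\Big]-o(1)g\rho^{n-1}.
$$

By (6.3) and the triangle inequality, the bracket is at least $L^2/4$. Now fix $\rho$ small and put $\delta_0=\rho^{n-1}$. The norm bounds follow from the formula for $A$. ■

It suffices to construct switches in dimension $d=2$ or $3$, with support in $|x'|<1/2$ and with cubes $D_\pm$ of the side length used in dimension $n$. To pass to $n>d$, multiply by a cutoff in the remaining variables $x''$, supported in $|x''|<1/2$ and equal to $1$ on $(-\frac1{4n},\frac1{4n})^{n-d}$. Keep scalars scalar, and pad other tensors with zeros. Then (S1) follows by projection, and (S2) by integration over $x''$.

### 6.2. A Smooth Anisotropic Switch

The mechanism is the exponential approach of field lines described in [15]. As in Katok's construction [10], we pass from a hyperbolic map of the torus to a map of the sphere. To reach the sharp exponent, we use terminals of cross section $\asymp1/N$ near a fixed point and magnify them to unit size. A linear flow commutes with dilations, so this costs no smoothness.

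**Lemma 6.2.** *Let $n\ge3$. For small $\delta$ there are $(\delta,\,c\log^{-2}(1/\delta))$-switches, bounded in every $C^k$ uniformly in $\delta$.*

**Proof:** *Step 1. The flow.* Let $\mathsf M=\begin{pmatrix}5&2\\2&1\end{pmatrix}$ and $\lambda=3+2\sqrt2$. Use orthonormal eigencoordinates on $\mathbb R^2$, so that $\mathsf M^tz=(\lambda^tz_1,\lambda^{-t}z_2)$. The product of the eigencoordinates of an integer point $(i,j)$ is a fixed multiple of $i^2-2ij-j^2$. Hence

$$
|k_1k_2|\ge c\qquad\text{for }k\in\mathbb Z^2\setminus0. \tag{6.5}
$$

The quotient $\Sigma$ of $\mathbb R^2\setminus\mathbb Z^2$ by the maps $z\mapsto\pm z+2k$, $k\in\mathbb Z^2$, is a sphere with four punctures. Since $\mathsf M$ is the identity modulo $2$, it acts on $\Sigma$ and fixes each puncture. Let

$$
Y=(\Sigma\times\mathbb R)\big/\big((z,t+1)\sim(\mathsf Mz,t)\big),
$$

with volume $dz\,dt$ and the flow $(z,t)\mapsto(z,t+\tau)$.

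The manifold $Y$ embeds in $\mathbb R^3$. Indeed, near each puncture $\mathsf M$ is the time-one map of a vector field. Cutting this field off shows that $\mathsf M$ is isotopic on $\Sigma$ to a map equal to the identity near the punctures. Filling in three punctures gives an orientation preserving diffeomorphism of $\mathbb R^2$, which is isotopic to the identity. So $Y$ is diffeomorphic to an open subset of the solid torus $\mathbb R^2\times S^1$.

By (6.5), for a small $r_0\le1$ the conditions $|\mathsf M^t(z-k)|<r_0$ define four disjoint tubes in $Y$. They carry coordinates

$$
\mathsf M^t(z-k)=\pm r_0e^s(\cos\vartheta,\sin\vartheta),\qquad s<0,\quad\vartheta\in\mathbb R/\pi\mathbb Z,\quad t\in\mathbb R/\mathbb Z .
$$

In these coordinates the flow has generator $\partial_t+\log\lambda\,(\cos2\vartheta\,\partial_s-\sin2\vartheta\,\partial_\vartheta)$.

*Step 2. Magnification.* Fix a smooth $q_0:\mathbb R\to[0,1]$ with $q_0=1$ outside $(-3,-1)$, $q_0(-2)=0$ and $|q_0'|\le2$. For $0<\tau\le1$ put $q=q_0+\tau(1-q_0)$. Define a diffeomorphism $\Psi$ of $Y$, equal to the identity outside the tubes, by

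$$
\Psi^{-1}(s,\vartheta,t)=(\tilde s,\vartheta,t),\qquad\tilde s=-\int_s^0\frac{du}{q(u)} .
$$

On $\{s\le-3\}$, $\Psi^{-1}$ is the radial dilation by $w=\exp(-\int(1/q-1))$. Every $w\in(0,1]$ occurs for some $\tau$. The image of the generator under $\Psi$ is a vector field $b$, given in the tubes by

$$
b=\partial_t+\log\lambda\,\big(q(s)\cos2\vartheta\,\partial_s-\sin2\vartheta\,\partial_\vartheta\big).
$$

All derivatives of $b$ are bounded on compact subsets of $Y$, uniformly in $w$.

Since $q'\le2$, we have $\log q(s)=-\int_s^0q'/q\ge2\tilde s$. In the tubes, the image of $dz\,dt$ under $\Psi$ therefore has density $r_0^2e^{2\tilde s}/q\le1$ with respect to $ds\,d\vartheta\,dt$. On the compact set $Y_1$ obtained from $Y$ by removing the four sets $\{s<-4\}$, this gives

$$
\int_{\Psi^{-1}Y_1}H\circ\Psi\,dz\,dt\le C\int_{Y_1}H\,dz\,dt\qquad(H\ge0), \tag{6.6}
$$

uniformly in $w$.

*Step 3. The tensor.* Fix a smooth $\chi:Y\to[0,1]$ that equals $1$ on $Y_1$ and vanishes on the four sets $\{s\le-5\}$. In the tube of $k=0$, with $\vartheta_0=10^{-3}$, let

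$$
O=\{s<-5\},\qquad\mathcal W_\pm=\{s<-3,\ \vartheta_0<\pm\vartheta<2\vartheta_0\}.
$$

Embed $Y$ in $\mathbb R^3$, invert about a point of $O$ outside $\overline{\mathcal W_\pm}$, and rescale. The image of $O$, less that point, is then connected and contains $\{|x|\ge1/4\}$. We identify sets with their images.

Let $p_\pm$ be the points $(s,\vartheta,t)=(-7/2,\pm3\vartheta_0/2,0)$. By general position, there are disjoint arcs from $p_\pm$ to $D_\pm$ inside

$$
(O\cup\mathcal W_\pm)\cap\{|x_1|<3,\ |x'|<1/2,\ \pm x_1>-1\}.
$$

Choose smooth $\sigma_\pm\ge0$ with disjoint compact supports in these sets, equal to $1$ on smooth connected neighborhoods $G_\pm$ of the arc together with $\overline{D_\pm}$. None of these choices depends on $w$. Put

$$
S=c_0\big(\chi^2\,b\otimes b+\sigma_++\sigma_-\big),
$$

with a fixed $c_0$ so small that $S\le1$. These tensors are uniformly bounded in every $C^k$.

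Suppose that an admissible curve violates (S1). It contains a piece that runs from $\operatorname{supp}\sigma_-$ to $\operatorname{supp}\sigma_+$ and otherwise avoids both. The velocity on this piece is a bounded multiple of $\chi b$. By uniqueness for ODEs, the piece lies on an orbit arc of $b$ on which $\chi>0$. Its endpoints therefore lie in $\mathcal W_-$ and $\mathcal W_+$.

Follow this orbit backward from the later endpoint. The quantity $e^{2s}\sin2\vartheta$ is conserved, and $s$ decreases until $|\vartheta|=\pi/4$. At that moment $e^{2s}\le e^{-6}\sin4\vartheta_0<e^{-10}$, so $\chi=0$. The other sector has not yet been reached, since $\vartheta$ has kept its sign. This contradiction proves (S1).

*Step 4. Most orbits avoid the holes.* Write $z^*=(z_1,-z_2)$. Fix a small disc $\Delta'\subset\{z_1>0\}$ around $p_+$ and $t_0\in(0,1)$ such that $\Delta'\times[0,t_0]$ and its mirror image lie in $G_\pm\cap\mathcal W_\pm\cap Y_1$, respectively. Put $\Delta=w\Delta'$. Then $|\Delta|\asymp w^2$, and $|z|\le w/20$ on $\Delta$.

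Let $N$ be the least positive integer with $\lambda^{-2N}\le\delta$. Call $z\in\Delta$ *good* if

$$
|\mathsf M^t(z-k)|\ge w\qquad\text{for all }k\in\mathbb Z^2\setminus0,\quad0\le t\le N+1 .
$$

If this fails for some $k$ and some $t\in[j,j+1]$, then

$$
|k_1|\le2w,\qquad|k_2|\le2\lambda^{j+1}w,\qquad|z_1-k_1|<\lambda^{-j}w .
$$

By (6.5), the lattice points of the strip $|k_1|\le2w$, including $0$, have second coordinates at least $c/w$ apart. So at most $C\lambda^jw^2$ nonzero $k$ can occur. Each excludes a part of $\Delta$ of area at most $C\lambda^{-j}w^2$. The bad set thus has area at most $CNw^4$.

Choose $w^2=c_2/N$ with $c_2$ small. The good set $\Delta_g$ then has area at least $|\Delta|/2$.

For good $z$, the orbits of $z$ and $z^*$ stay in $\Psi^{-1}Y_1$ for $0\le t\le N+1$. Indeed, they move away from the puncture $0$, and stay at distance at least $0.9w$ from the other points of $\mathsf M^t\mathbb Z^2$. For $N\le t\le N+1$, the whole segment between them lies in $\Psi^{-1}Y_1$ as well.

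The map $\Delta_g\times[0,N+1]\to Y$ is injective. A coincidence would mean $\mathsf M^jz=\pm z'+2k$ with $z,z'\in\Delta_g$ and $0\le j\le N+1$. Goodness forces $k=0$, and then $0<z_1'/z_1<\lambda$ forces $j=0$ and $z=z'$. The same holds for the mirror image of $\Delta_g$.

*Step 5. Proof of (S2).* Let $v$ be smooth, and put $V=v\circ\Psi$, written in the coordinates $(z,t)$. Then $V_t=(b\cdot\nabla v)\circ\Psi$. Below, $\iint$ denotes integration over $\Delta_g\times[0,t_0]$. The Poincaré inequality in $G_\pm$ gives

$$
\iint|V(z,t)-v_{D_+}|^2+|V(z^*,t)-v_{D_-}|^2\le Cw^2\mathcal E(v). \tag{6.7}
$$

The Cauchy–Schwarz inequality along orbits, injectivity and (6.6) give

$$
\iint|V(z,t+N)-V(z,t)|^2+|V(z^*,t+N)-V(z^*,t)|^2\le CN\mathcal E(v). \tag{6.8}
$$

Finally, $V(z,t+N)=V(\mathsf M^Nz,t)$, and the segment from $\mathsf M^Nz$ to $\mathsf M^Nz^*$ has length at most $\lambda^{-N}w$. On $\Psi^{-1}Y_1$, for $0\le t\le1$, we have $|V_{z_2}|\le Cw^{-1}|\nabla v|\circ\Psi$, because $q\le1$ and the distance to the punctures is at least $cw$. For each fixed $r$, the map $z\mapsto\mathsf M^Nz-re_2$ preserves area and is at most two-to-one from $\Delta$ to $\Sigma$. Integrating along the segments and using (6.6), we get

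$$
\iint|V(z,t+N)-V(z^*,t+N)|^2\le C\lambda^{-2N}\int_\Omega|\nabla v|^2\le C\mathcal E(v). \tag{6.9}
$$

The domain of integration has measure $\asymp w^2\asymp1/N$. So (6.7)–(6.9) give $|v_{D_+}-v_{D_-}|^2\le CN^2\mathcal E(v)$, and $N\asymp\log(1/\delta)$. ■

### 6.3. Scalar Switches

The case $\epsilon\ge4$ below uses the familiar separation by a degenerate hyperplane [6]. The other cases use an almost space-filling interface, as suggested by the criterion of [13].

**Lemma 6.3.** *Let $n\ge2$ and $\epsilon\ne2$. For small $\delta$ there are scalar $(\delta,g)$-switches, uniformly bounded in $H^\epsilon$, with $g=c$ if $\epsilon<2$ and $g=c\delta^\gamma$ if $\epsilon>2$.*

**Proof:** If $\epsilon\ge4$, take $S=x_1^2\zeta/9$, where $\zeta\in C_c^\infty(\Omega;[0,1])$ equals $1$ on the convex hull of $D_+\cup D_-$. Admissible curves satisfy $|\dot x_1|\le C|x_1|$, which gives (S1). The Cauchy–Schwarz inequality on lines parallel to $e_1$ gives (S2), because $\int(x_1^2/9+\delta)^{-1}dx_1\le C\delta^{-1/2}$.

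For the other values of $\epsilon$ we work in the plane.

*Step 1. Interlocking combs.* Put $\ell_j=2^{-j/2}$, and let $N$ be the least integer with $\ell_N^\epsilon\le\delta$. For a large fixed $K$ and $0\le j\le N$, set

$$
\theta_j=(K+\min(j,N-j))^{-2},\qquad w_j=\theta_j\ell_j .
$$

The $w_j$ decrease, $w_{j+1}\asymp w_j$, and $\sum\theta_j\le2/(K-1)$.

A *cell* is a rectangle with two opposite sides, its *plates*, marked $+$ and $-$. The cell of generation $0$ is $[-\frac14,\frac14]^2$. Its plates $x_1=\pm\frac14$ are the *wires* of generation $0$.

Write a cell of generation $j<N$ as $[0,p]\times[0,q]$, with the negative plate at the bottom and the positive plate at the top. With $w=w_j$, draw three wires of generation $j+1$:

$$
\{w\}\times[0,q-w]\ \text{ and }\ \{p-w\}\times[0,q-w]\quad(\text{negative}),\qquad\{p/2\}\times[w,q]\quad(\text{positive}).
$$

The children of the cell are $[w,p/2]\times[w,q-w]$ and $[p/2,p-w]\times[w,q-w]$, with their plates on these wires. Thus $p_{j+1}=q_j-2w_j$ and $q_{j+1}=p_j/2-w_j$. The relative losses are $O(\theta_j)$, so for large $K$ induction gives $\ell_j/8\le p_j,q_j\le\ell_j$.

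A wire drawn in a cell of generation $i$, or in one of its descendants, stays at distance at least $w_i$ from the line of that cell's plate of opposite sign. Two sibling cells are separated by their common positive plate. It follows that wires of opposite signs and generations $j\le k$ are at distance at least $w_j$.

Choose smooth $0\le f_j\le1$, equal to $1$ within $w_j/8$ of the wires of generation $j$ and supported within $w_j/4$ of them, with $|D^kf_j|\le C_kw_j^{-k}$. Put

$$
S=c_0\Big(\sum_{j=0}^N\theta_jw_j^\epsilon f_j+\sigma_++\sigma_-\Big).
$$

Here $c_0$ is small, and $\sigma_\pm\ge0$ are fixed smooth functions that are positive exactly on $\{1/4<\pm x_1<5/2,\ |x_2|<1/3\}$.

By interpolation, $\|f_j\|_{H^\epsilon}\le Cw_j^{-\epsilon}$, so $S$ is uniformly bounded in $H^\epsilon$. Its support is the union of two disjoint compact sets, one for each sign. The positive one misses $\{x_1\le-1\}$ and the negative one misses $\{x_1\ge1\}$. This gives (S1).

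*Step 2. Proof of (S2).* For a cell $\mathcal C$ of generation $j$, take the discs of radius $w_j/8$ centered at the midpoints of its plates. Let $d(\mathcal C)$ be the mean of $v$ on the positive disc minus its mean on the negative disc. Let $d_j$ be the average of $d(\mathcal C)$ over the $2^j=\ell_j^{-2}$ cells of generation $j$.

Each disc of $\mathcal C$ is joined to the corresponding disc of a child $\mathcal C'$ by a chain of $O(1/\theta_j)$ discs of radius $\asymp w_j$ along the wires. On this chain $S\ge c\theta_j^{1+\epsilon}\ell_j^\epsilon$. By the planar Poincaré inequality,

$$
|d(\mathcal C')-d(\mathcal C)|^2\le C\theta_j^{-2-\epsilon}\ell_j^{-\epsilon}\int_{\mathcal C^*}S|\nabla v|^2,
$$

where $\mathcal C^*$ is the $w_j$-neighborhood of $\mathcal C$. These neighborhoods have bounded overlap within a generation. Averaging gives

$$
|d_{j+1}-d_j|^2\le C\theta_j^{-2-\epsilon}\ell_j^{2-\epsilon}\mathcal E(v).
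$$

In the last generation $\theta_N=K^{-2}$ is fixed, so $|d(\mathcal C)|^2\le C\int_{\mathcal C^*}|\nabla v|^2$. Hence $|d_N|^2\le C\ell_N^2\delta^{-1}\mathcal E(v)\le C\ell_N^{2-\epsilon}\mathcal E(v)$. Since $\epsilon\ne2$,

$$
|d_0|\le C\mathcal E(v)^{1/2}\sum_{j=0}^N\theta_j^{-1-\epsilon/2}\ell_j^{1-\epsilon/2}\le C\max\big(1,\ell_N^{1-\epsilon/2}\big)\,\mathcal E(v)^{1/2}.
$$

The discs of generation $0$ are joined to $D_\pm$ by fixed domains on which $S\ge c$. So the same bound holds for $|v_{D_+}-v_{D_-}|$. As $\ell_N\asymp\delta^{1/\epsilon}$, this is (S2). ■

**Proof of Theorem 4.3.** Apply Lemma 6.1 to the switches of Lemma 6.2 for (a), and to those of Lemma 6.3 for (b) and (c). The norm bounds in Lemma 6.1 determine $R_0$. ■

**Proof of Corollary 4.2.** By convexity, $A_\delta+s\in\mathcal A$ for $0\le s\le\delta$.

(i) The set $\mathcal A$ is compact in $L_2$, so a continuous extension would be uniformly continuous. By Theorem 4.3(b), for each small $\delta$ there is $s\in(0,\delta)$ with $P(A_\delta+\delta)-P(A_\delta+s)\ge c/2$. This contradicts uniform continuity.

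(ii) Such an estimate and (5.7) would give $P(A_\delta+\delta)-P(A_\delta)\le C\delta^{1-\alpha}$, contrary to Theorem 4.3(a). ■

## 7. Conclusions

We have studied the control set of [1] for symmetric tensors, with ellipticity imposed only near the boundary. The lower bounds hold for every domain and electrode array of Section 1, once the radius $R$ is large enough.

- The electrode data have a modulus of continuity independent of the interior ellipticity constant exactly when $\epsilon\ge2$. In that range an optimal control exists for $\mu=0$.
- For tensors in dimension $n\ge3$, the sharp modulus is $\log^{-2}(1/\delta)$ for every $\epsilon\ge2$.
- For scalar conductivities with $\epsilon>2$, the sharp modulus in the $L_\infty$ distance is $\delta^{\min(1-2/\epsilon,\,1/2)}$.

The sharp modulus is not determined here for planar tensors with $\epsilon\ge2$, or for scalars with $\epsilon=2$. For $\epsilon<2$ and $\mu=0$ we have shown that continuity fails, which does not by itself rule out an optimal control.
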